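# An Isomorphism Theorem with Prescribed Marginals and Exact Complementary Delivery for Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a finite-alphabet memoryless source $W$ can be truncated at any level $0<h\le H(W)$. There is a stationary ergodic process, with the same one-letter distribution and with entropy rate $h$, whose image under each letterwise function $f$ is exactly i.i.d. if $H(f(W))\le h$ and determines the whole process if $H(f(W))\ge h$. This extends Ornstein's isomorphism theorem for finite alphabets to any number of overlapping marginals. It implies that the independence and decodability obtained in the limit by randomly binning a source can hold exactly and simultaneously, even at the threshold rate, for a deterministic stationary code with an unbounded window. In particular, every 2-DMS $(X,Y)$ with $H(X)=H(Y)$ has an analogue of the modulo-two sum. We also obtain isomorphisms with any prescribed one-letter coupling, and stationary MDS codes with any letter distribution. Finally, when $H(X|Y)$, $H(Y|X)$ and $I(X;Y)$ are positive, we show that stationary auxiliary processes attain the closed asymptotic mutual information region of Li and El Gamal outside two line segments. If the joint pmf is an invertible matrix, they attain exactly this set.

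## I. Introduction

The complementary delivery problem [2], [3] concerns a two-component discrete memoryless source (2-DMS) $(X,Y)$. An encoder observes both components, and each of two decoders knows one component and wants the other. For the doubly symmetric binary source there is an ideal solution. The sum $U=X\oplus Y$ is a function of the source, is independent of $X$ and of $Y$, converts either into the other without error, and has entropy exactly $H(Y|X)$. For a general source with $H(X)=H(Y)$, random binning provides these properties only approximately.

Li and El Gamal [1] placed this problem in an extended Gray–Wyner system, which they studied through the mutual information region and its asymptotic version,
$$
\mathscr I_{XY}=\bigcup_{p_{U|XY}}\{(I(X;U),I(Y;U),I(X,Y;U))\},\qquad
\mathscr I^\infty_{XY}=\bigcup_{n\ge1}\tfrac1n\mathscr I_{X^n,Y^n}.
$$
When $H(X)=H(Y)$, an ideal solution corresponds to the point $(0,0,H(Y|X))$, where the three interaction informations introduced in [1] reach their upper bound. This point always lies in the closure of $\mathscr I^\infty_{XY}$ (see also [4]). However, it lies in $\mathscr I_{XY}$ if and only if $p(x)=p(y)$ whenever $p(x,y)>0$ [1, Prop. 3]. If this condition fails for $(X,Y)$, it fails for every $(X^n,Y^n)$. For example, the uniform distribution on $\{(0,0),(0,1),(1,0)\}$ has no ideal solution at any blocklength.

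In this paper, we show that the obstruction disappears for stationary codes. For the source just mentioned, there is an i.i.d. sequence of entropy $2/3$ per letter that has all the properties listed above for $X\oplus Y$. This is one case of a general theorem: for a finite-alphabet DMS and a level $0<h\le H(W)$, one can introduce memory so that all letterwise functions of entropy at most $h$ remain exactly i.i.d., while each letterwise function of entropy at least $h$ determines the entire process. The theorem has the following consequences, all for finite alphabets.

- Two DMSs of equal entropy have an isomorphism *in general position*. A letterwise function of one and a letterwise function of the other are independent whenever their entropies allow it, and together determine the source whenever their entropies allow it.
- Complementary delivery can be performed with zero error, at exactly the optimal rate, with messages independent of the side information of the decoder that receives them.
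- Every coupling of two pmfs of equal entropy is the one-letter joint distribution of an isomorphism.
- Stationary $(m,k)$ MDS codes exist for all $m\ge k$ and every nondegenerate letter distribution.

These are existence results. The codes are measurable functions of a two-sided infinite sequence, and we do not show that they are finitary or efficient. We also do not treat sources with memory.

The starting point of the related work is Ornstein's theorem [5] that DMSs of equal entropy are isomorphic. Thouvenot's relative theory [6] gives an i.i.d. process that is independent of $X$ and converts it into $Y$, and another with the roles exchanged, but does not make the two processes equal. Zero-error stationary codes were studied by Kieffer [7], and generators with prescribed finite-dimensional distributions by Grillenberger and Krengel [8]. Marton [12] studied the different problem of isomorphisms that code each component of a correlated source separately.

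The closest results we know concern codes constrained to be monotone. Ball [9] and Quas and Soo [10] constructed such codes when the entropy strictly decreases. Soo [11] obtained monotone isomorphisms in special cases, including binary alphabets. Corollary 2 below covers all finite alphabets. An approximate form of our theorem is Matúš's result [13] that limits of entropy functions are closed under truncation. A common description converting two objects into each other also appears, up to logarithmic terms, in the theory of information distance [14]. Without stationarity, it appears in Sudakov's work on absolutely continuous couplings [15].

Our proof uses the Baire category method of Burton and Rothstein [16], [17] and markers in the manner of Keane and Smorodinsky [18], a combination also used in [10], [11]. The difficulty here is that the marginals overlap, so repairing an error in one of them disturbs the others. We therefore keep all of them exact at every step. We lower the entropy by taking a basic solution of a linear system, as in the construction of small sample spaces [19]. We then move the remaining uncertainty into a few spare letters, an idea related to del Junco's star-joining [20]. This transfer is made through a secret key that the other marginals cannot see.

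Section II states and proves the truncation theorem. Section III derives the exact coding results. Section IV applies them to the boundary of the mutual information region.

### A. Notation

Logarithms are base 2, and alphabets are finite unless stated otherwise. We write $[a:b]$ for an interval of integers, $X^n=(X_1,\ldots,X_n)$, and $\mathbf X=(X_i)_{i\in\mathbb Z}$. A function on an alphabet acts on strings and processes letter by letter. The entropy rate of a stationary process is $\bar H(\mathbf X)=\inf_n H(X^n)/n$.

For jointly stationary processes, we say that $\mathbf X$ *determines* $\mathbf Y$ if $Y_0$ is almost surely a measurable function of $\mathbf X$. Applying this function to the shifts of $\mathbf X$ then gives all of $\mathbf Y$ almost surely. We call this a *stationary code*. It is an *isomorphism* if $\mathbf Y$ also determines $\mathbf X$.

## II. Truncation of a Memoryless Source

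Our main result is the following.

**Theorem 1.** *Let $W\sim p$ have finite support $\mathcal W$, and let $0<h\le H(W)$. There is a stationary ergodic process $\tilde{\mathbf W}$ with $\tilde W_0\sim p$ and $\bar H(\tilde{\mathbf W})=h$ such that, for every function $f$ on $\mathcal W$:*

1. *If $H(f(W))\le h$, then $f(\tilde{\mathbf W})$ is i.i.d.*
2. *If $H(f(W))\ge h$, then $f(\tilde{\mathbf W})$ determines $\tilde{\mathbf W}$.*

In particular, $\bar H(f(\tilde{\mathbf W}))=\min\{H(f(W)),h\}$. Neither threshold can be improved, since a stationary code cannot increase the entropy rate. When $H(f(W))=h$, both conclusions hold.

We identify functions that induce the same partition of $\mathcal W$, so there are finitely many. Call $f$ *small* if $H(f(W))\le h$ and *large* if $H(f(W))\ge h$. Let $\mathscr J$ be the set of laws of stationary processes $\mathbf W$ on $\mathcal W$ satisfying:

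- (J1) $W_0\sim p$.
- (J2) $f(\mathbf W)$ is i.i.d. for every small $f$.
- (J3) $H(f(W^k))\ge kh$ for every large $f$ and every $k\ge1$.

Under convergence of finite-dimensional distributions, $\mathscr J$ is a compact metrizable space. It contains the i.i.d. law $p^{\mathbb Z}$.

Call a random string *admissible* if the average of its one-letter distributions is $p$ and, for every small $f$, its image under $f$ consists of independent copies of $f(W)$. The first step is to construct an admissible string most of which can be decoded from one chosen large function.

**Proposition 1.** *Fix $\nu\in\mathscr J$, a large function $g$, an integer $k\ge1$, and $0<\delta<1$. For all sufficiently large $n$, there are random strings $S\in\mathcal W^{nk}$ and $T\in\mathcal W^\ell$, where $\ell=\lceil\delta nk\rceil$, such that:*

1. *The concatenation $(S,T)$ is admissible.*
2. *A uniformly chosen one of the $n$ consecutive $k$-blocks of $S$ has the distribution of $W^k$ under $\nu$.*
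3. *$H(f(S))\ge nkh$ for every large $f$.*
4. *$S$ can be recovered from $(g(S),g(T))$ with probability of error at most $\delta$.*

*Proof.* Let $\lambda$ be the $k$-block distribution of $\nu$, and let $h_f$ be the entropy of $f(W^k)$ under $\lambda$.

*Generation of $S$.* Let $n_f$ be the least $j\le n$ with $jh_f\ge nkh$, and set $n_f=n$ if there is none. For $s\in\mathcal W^{nk}$, let $F_f(s)$ be the image under $f$ of the first $kn_f$ letters of $s$. Under the product distribution $\lambda^n$, conditions (J2) and (J3) give the following facts:

- For small $f$, we have $n_f=n$, and $F_f$ is an i.i.d. string.
- For large $f$, we have $H(F_f)\ge nkh$.
- For every $f$, we have $H(F_f)\le nkh+k\log|\mathcal W|$.

Let $\mathcal A$ be the set of strings $s$ such that, for every $f$, the value $F_f(s)$ has probability at least $2^{-nkh-n^{2/3}}$ under $\lambda^n$. By Chebyshev's inequality, $\lambda^n(\mathcal A)\to1$.

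Consider the nonnegative measures on $\mathcal A$ that have the same image as $\lambda^n|_{\mathcal A}$ under every $F_f$, and under the map sending a string to the type of its $n$ blocks. These conditions form a system of at most
$$
D_n=c_0\,2^{nkh+n^{2/3}}+(n+1)^{|\mathcal W|^k}
$$
linear equations, where $c_0$ is the number of partitions of $\mathcal W$. The system has the nonnegative solution $\lambda^n|_{\mathcal A}$. By Carathéodory's theorem, it has a nonnegative solution with at most $D_n$ nonzero entries.

Let the pmf of $S$ equal this solution on $\mathcal A$ and equal $\lambda^n$ elsewhere. Then each $F_f(S)$, and the type of $S$, is distributed exactly as under $\lambda^n$. Hence $S$ is admissible and satisfies parts 2 and 3. Moreover,
$$
H(S)\le 1+\log D_n+\lambda^n(\mathcal A^c)\,nk\log|\mathcal W|=nkh+o(n).
$$
Since $g$ is large, part 3 gives
$$
H(S\mid g(S))=o(n). \tag{1}
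$$

*Generation of a key.* Let $\mathcal F$ be the set of small functions other than $g$. It contains the constant function. Each $f\in\mathcal F$ satisfies $H(g(W)|f(W))>0$. Otherwise $g$ would be a function of $f$ with $h\le H(g(W))\le H(f(W))\le h$, and the two would induce the same partition. Put
$$
c=\frac1{2|\mathcal F|}\min_{f\in\mathcal F}H(g(W)|f(W)),\qquad Q=\lceil2^{c\ell}\rceil .
$$

We use the standard privacy amplification theorem, for example [21, Thm. 1]. For a 2-DMS $(A,C)$ and integers $Q_j$ with $\limsup_j j^{-1}\log Q_j<H(A|C)$, there are maps $\kappa_j$ into $\mathbb Z_{Q_j}$ such that the law of $(\kappa_j(A^j),C^j)$ is at total variation distance $o(1)$ from the product of the uniform distribution and the law of $C^j$.

Let $T\sim p^\ell$, and divide it into segments $T_f$, $f\in\mathcal F$, of lengths at least $\lfloor\ell/|\mathcal F|\rfloor$. The theorem gives a function $\hat K_f\in\mathbb Z_Q$ of $g(T_f)$ that is nearly uniform and nearly independent of $f(T_f)$. By maximal coupling conditional on $f(T_f)$, there is a variable $K_f$ that is exactly uniform and exactly independent of $f(T_f)$, with $\mathsf P\{K_f\ne\hat K_f\}\to0$. Carry out these couplings independently for the different segments, and set
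$$
K=\sum_{f\in\mathcal F}K_f,\qquad \hat K=\sum_{f\in\mathcal F}\hat K_f\pmod Q.
$$
Then $\hat K$ is a function of $g(T)$, and $\mathsf P\{K\ne\hat K\}\to0$. Given $f(T)$ and the other summands, $K_f$ is uniform. Therefore
$$
K\text{ is uniform and independent of }f(T),\quad\text{for each }f\in\mathcal F. \tag{2}
$$

*Coupling of $S$ and $T$.* For each value of $g(S)$, partition $[0,1)$ into half-open intervals whose lengths are the conditional probabilities of the values of $S$. Given $S$, draw $\Theta$ uniformly from its interval. Then $\Theta$ is uniform on $[0,1)$ and independent of $g(S)$.

Set $K=\lfloor Q\Theta\rfloor$. Draw $T$, conditionally independently of $(S,\Theta)$, from the conditional distribution given $K$ constructed in the previous step. Since $K$ is uniform, the pair $(K,T)$ has the same law as in that step.

For $f\in\mathcal F$, (2) shows that $f(T)$ is independent of $S$. Since $K$ is independent of $g(S)$, the string $T$ is independent of $g(S)$. Thus $f(S)$ and $f(T)$ are independent for every small $f$, including $g$ if it is small. Both $S$ and $T$ are admissible, so part 1 follows.

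*Decoding.* The decoder computes $\hat K$ from $g(T)$. It outputs the string whose interval, in the partition indexed by $g(S)$, contains $\hat K/Q$.

*Analysis of the probability of error.* By (1) and Markov's inequality, the interval of $S$ is shorter than $Q^{-1/2}$ with probability at most $2H(S|g(S))/\log Q=o(1)$. Given that it is not shorter, $\Theta$ lies within $1/Q$ of its left endpoint with probability at most $Q^{-1/2}$. Outside these two events and the event $K\ne\hat K$, the decoder is correct. This proves part 4. ∎

To obtain a stationary process, it is not enough to concatenate admissible strings with a random phase. The image under a small function would be independent of that phase, so its decoder could not locate the strings. The next proposition makes their locations visible through one chosen function.

**Proposition 2.** *Let $\mu$ be the distribution of an admissible string of length $N$, let $g$ be a nonconstant function on $\mathcal W$, and let $\delta>0$. There are a stationary process $\mathbf W'$ satisfying (J1) and (J2), and a jointly stationary collection of disjoint intervals of length $N$, called slots, such that:*

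1. *A given position lies in a slot with probability at least $1-\delta$.*
2. *Given the slots, the strings of $\mathbf W'$ in them are independent with distribution $\mu$.*
3. *The slots are determined by $g(\mathbf W')$.*

The proof is in Appendix A. We can now prove the theorem. The category argument lets us treat one large function at a time.

*Proof of Theorem 1.* For a large function $g$ and $\epsilon>0$, let $\mathscr O_{g,\epsilon}$ be the set of $\nu\in\mathscr J$ for which there are an integer $M$ and a function $\phi$ satisfying
$$
\nu\{W_0\ne\phi(g(W_{-M}),\ldots,g(W_M))\}<\epsilon .
$$
This set is open in $\mathscr J$. We show that it is dense.

Fix $\nu\in\mathscr J$, a window length $m$, and a small $\delta>0$. Choose $k\ge m/\delta$. Take $(S,T)$ from Proposition 1, with $n$ large enough that $\ell\le\delta N$, where $N=nk+\ell$. Apply Proposition 2 to its distribution, and let $\nu'$ be the law of the resulting process $\mathbf W'$. By stationarity, given that a position lies in a slot, its offset in the slot is uniform. The offset is also independent of the string in that slot.

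*Approximation of $\nu$.* With probability at least $1-3\delta$, the interval $[1:m]$ lies within a single $k$-block of the $S$-part of a slot. Given this event, part 2 of Proposition 1 and the stationarity of $\nu$ show that $(W'_1,\ldots,W'_m)$ has the $m$-block distribution of $\nu$. Hence the $m$-block distributions of $\nu$ and $\nu'$ are within $3\delta$ in total variation.

*Decoding.* From $g(\mathbf W')$ we find the slots and apply the decoder of Proposition 1 in each of them. This recovers $W'_0$ with probability of error at most $3\delta$. Approximating this rule by a function of finitely many coordinates gives a rule $\phi$ with probability of error at most $4\delta$.

*Entropy constraints.* For every large $f$, conditioning on the slots gives
$$
\bar H(f(\mathbf W'))\ge\frac{1-\delta}{N}\,H(f(S))\ge(1-\delta)^2h\ge h-2\delta h.
$$
Choose $\gamma>0$ such that $H(f(W))\ge h+\gamma$ for every $f$ that is not small. Put $t=2\delta h/\gamma$, which is at most 1 for small $\delta$, and let
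$$
\nu''=(1-t)\nu'+t\,p^{\mathbb Z}.
$$
This law satisfies (J1) and (J2). For a large function that is also small, these imply (J3). For any other large $f$, concavity of entropy bounds the entropy per letter of every block of its image from below by
$$
(1-t)(h-2\delta h)+t(h+\gamma)\ge h.
$$
Thus $\nu''\in\mathscr J$. Its $m$-block distribution is within $3\delta+t$ of that of $\nu$, and the rule $\phi$ has probability of error at most $4\delta+t$ under it. Letting $\delta\to0$ proves density.

*Conclusion.* By the Baire category theorem, some law lies in $\mathscr O_{g,1/j}$ for every large $g$ and every $j\ge1$. Under this law, $W_0$ is a limit in probability of functions of $g(\mathbf W)$, so $g(\mathbf W)$ determines $\mathbf W$. Together with (J1) and (J2), this proves the theorem apart from ergodicity and the value of the entropy rate.

To obtain these, apply what has been proved to $(W,B)$, where $B$ is independent of $W$ and $H(B)=h$. In the resulting process, $\tilde{\mathbf B}$ is i.i.d. and determines $\tilde{\mathbf W}$. Since $H(W)\ge h$, the process $\tilde{\mathbf W}$ also determines $\tilde{\mathbf B}$. Hence $\tilde{\mathbf W}$ is ergodic with entropy rate $h$. ∎

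## III. Exact Stationary Codes

Theorem 1 changes the joint distribution of a source. To turn it into a coding theorem, we choose $h$ to be the entropy of the part that must be preserved.

**Theorem 2.** *Let $\mathbf Z$ be a finite-alphabet DMS with $H(Z)>0$, and let $B$ be any finite-alphabet random variable. There is a stationary code from $\mathbf Z$ to a process $\mathbf B$, with $B_0$ distributed as $B$, such that for all letterwise functions $f$ and $g$:*

1. *If $H(f(Z))+H(g(B))\le H(Z)$, then $g(\mathbf B)$ is i.i.d. and independent of $f(\mathbf Z)$.*
2. *If $H(f(Z))+H(g(B))\ge H(Z)$, then $(f(\mathbf Z),g(\mathbf B))$ determines $\mathbf Z$.*

*If $H(B)=H(Z)$, the code is an isomorphism between the two DMSs.*

*Proof.* Apply Theorem 1 to $W=(Z,B)$ with independent components and $h=H(Z)$. The first component of the resulting process is i.i.d. and determines the second. Parts 1 and 2 are the conclusions of Theorem 1 for the function $(z,b)\mapsto(f(z),g(b))$. For the last statement, take $f$ constant and $g$ the identity. ∎

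The analogous fact in linear algebra is that a generic isomorphism between vector spaces puts two finite families of subspaces in general position. In coding terms, $g(\mathbf B)$ is a bin index and $f(\mathbf Z)$ is side information known to the encoder. We now give three applications of Theorems 1 and 2.

**Complementary delivery.** Consider decoders 3 and 4 of the noncausal extended Gray–Wyner system in [1].

**Corollary 1.** *Let $(X,Y)$ be a 2-DMS with $H(X)\ge H(Y)$ and $H(X)>0$. The source determines two independent i.i.d. processes $\mathbf U$ and $\mathbf V$, with entropies $H(Y|X)$ and $H(X)-H(Y)$ per letter, such that:*

1. *$\mathbf U$ is independent of $\mathbf X$, and $(\mathbf U,\mathbf X)$ determines $\mathbf Y$.*
2. *$(\mathbf U,\mathbf V)$ is independent of $\mathbf Y$, and $(\mathbf U,\mathbf V,\mathbf Y)$ determines $\mathbf X$.*

*Proof.* In Theorem 2, take $Z=(X,Y)$ and $B=(U,V)$, where $U$ and $V$ are independent with the stated entropies. Then $H(X)+H(U)=H(Y)+H(U,V)=H(Z)$. ∎

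Here $\mathbf U$ is the common message and $\mathbf V$ is a private message. When $H(X)=H(Y)$, the private message is absent, $\mathbf U$ is independent of each source component, and any two of $\mathbf X,\mathbf Y,\mathbf U$ determine the third.

The same proof applies to any number of correlated memoryless components of equal entropy. A single i.i.d. process determined by the source is independent of each component and, together with any one component, determines all the others.

**Isomorphisms with a prescribed coupling.** Applying Theorem 1 to $W=(X,Y)$ with $h=H(X)$ gives the following.

**Corollary 2.** *Let $p_{XY}$ be a pmf on a finite set with $H(X)\ge H(Y)$ and $H(X)>0$. There is a stationary code from the DMS $p_X$ to the DMS $p_Y$ under which $(X_0,Y_0)\sim p_{XY}$. If $H(X)=H(Y)$, it can be chosen to be an isomorphism.*

Thus, between DMSs of equal entropy, the optimal transport cost for any one-letter cost function is attained by an invertible stationary code. If the alphabets are ordered and $p_X$ stochastically dominates $p_Y$, we may choose a coupling supported on $\{x\ge y\}$. The isomorphism then satisfies $X_i\ge Y_i$ for all $i$, which extends the monotone isomorphism theorem of [11] to all finite alphabets.

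**MDS codes.** Applying Theorem 1 to $m$ independent copies of $X$, with $h=kH(X)$, gives the following.

**Corollary 3.** *Let $X$ have a finite alphabet and $H(X)>0$, and let $1\le k\le m$. There are $m$ jointly stationary and ergodic processes such that any $k$ of them are independent copies of the DMS $X$ and determine the others.*

If $X$ is not uniform on its support and $1<k<m$, no block code has this property. Indeed, suppose $A_1,\ldots,A_m$ were such blocks, each distributed as $X^n$. On the joint support, both $p(a_1)\cdots p(a_k)$ and $p(a_2)\cdots p(a_{k+1})$ would equal the joint probability, so $p(a_1)=p(a_{k+1})$. Since $A_1$ and $A_{k+1}$ are independent, they would be uniform.

## IV. The Stationary Mutual Information Region

The closure of $\mathscr I^\infty_{XY}$ was determined in [1], and the question of which boundary points are attained was left open. We study the version of that question in which the auxiliary variable is a stationary process.

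Let $\mathbf U$ be jointly stationary with the 2-DMS, with letters in a standard Borel space. Define
$$
v(\mathbf U)=\lim_{n\to\infty}\frac1n\big(I(X^n;\mathbf U),\,I(Y^n;\mathbf U),\,I(X^n,Y^n;\mathbf U)\big). \tag{3}
$$
Each of the three sequences of mutual informations is superadditive, so each limit exists and equals the supremum over $n$. Let $\mathscr I^{\mathrm{st}}_{XY}$ be the set of these points, and let
$$
\mathscr E=\{(t,0,t):0<t\le H(X|Y)\}\cup\{(0,t,t):0<t\le H(Y|X)\}.
$$

**Theorem 3.** *Let $(X,Y)$ be a 2-DMS with $H(X|Y)$, $H(Y|X)$ and $I(X;Y)$ all positive. Then*
$$
\mathrm{cl}(\mathscr I^\infty_{XY})\setminus\mathscr E\ \subseteq\ \mathscr I^{\mathrm{st}}_{XY}\ \subseteq\ \mathrm{cl}(\mathscr I^\infty_{XY}).
$$
*If the matrix $[p(x,y)]$ is square and invertible, the first inclusion is an equality.*

The proof is in Appendix B. The two exceptional segments describe perfect privacy [22], in which the auxiliary depends on the source only through one component and is independent of the other. For other matrices, the theorem does not decide which points of these segments are attained. It also does not determine the boundary of the block region $\mathscr I^\infty_{XY}$, which is strictly smaller than $\mathscr I^{\mathrm{st}}_{XY}$ for the example in the introduction.

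## Appendix

### A. Proof of Proposition 2

Let $\mathbf W$ be i.i.d. with distribution $p$. Fix a value $a$ of $g$. Call position $i$ *white* if $g(W_i)=a$, and *black* otherwise. Let $\theta\in(0,1)$ be the probability of white. For an integer $r$ to be chosen, put $d=\lceil\sqrt r\rceil$ and $L=rN+2d$.

*Construction of the slots.* A *marker* is a maximal run of white positions of length at least $L$. Almost surely, all markers are finite and there are infinitely many in both directions.

Cut each gap between consecutive markers, starting from its left end, into *frames* of length $L$, leaving a remainder shorter than $L$. The first $d$ positions and the last $d$ positions of a frame are its two *guards*. The other $rN$ positions are its *core*. A frame is *active* if both guards contain a black position. Divide the core of each active frame into $r$ slots. This rule commutes with the shift and depends only on $g(\mathbf W)$.

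*Changing letters in the slots does not change the slots.* In each active frame, choose a black position in each guard. These positions stay black. A maximal white run that meets the core, or that is bounded by a black position in the core, lies between the two chosen positions. It is therefore shorter than $L$.

Consequently, both before and after the change, every marker and its two bounding black positions lie outside the original slots. The markers are thus unchanged, and so are the frames. Since the guards are unchanged, the same frames are active.

*Coverage.* If position 0 lies in a marker, a remainder or an inactive frame, then a run of $d$ white positions starts in $[-L:L]$. By stationarity, position 0 lies in a guard with probability at most $2d/L$. Hence
$$
\mathsf P\{0\text{ is not in a slot}\}\le(2L+1)\theta^d+2d/L.
$$
Choose $r$ large enough that the right side is at most $\delta$.

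*Filling the slots.* Form $\mathbf W'$ by replacing the strings in the slots with fresh independent samples from $\mu$. This construction is stationary, and parts 1 and 2 hold. Applying the slot rule to $g(\mathbf W')$ returns the same slots, which proves part 3.

*Verification of the marginals.* Form $\mathbf W''$ in the same way, using $p^N$ in place of $\mu$. We claim that $\mathbf W''$ is i.i.d.

Let $\mathbf W^*$ be an independent copy of $\mathbf W$. Fix $M$, and exchange $W_i$ with $W_i^*$ at the slot positions of $\mathbf W$ in $[-M:M]$. For each set $E\subseteq[-M:M]$, exchanging the coordinates in $E$ preserves the product measure. By the invariance of the slots, it also preserves the event that $E$ is the set of slot positions in $[-M:M]$. These events partition the space, so the whole exchange preserves the product measure. Letting $M\to\infty$ proves the claim.

For small $f$, the distributions $\mu$ and $p^N$ have the same image under $f$. Thus $f(\mathbf W')$ has the same law as $f(\mathbf W'')$, which gives (J2).

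Given that position 0 lies in a slot, its offset is uniform. By admissibility, both $W'_0$ and $W''_0$ then have distribution $p$. Outside the slots the two processes agree. This gives (J1). ∎

### B. Proof of Theorem 3

Write $\alpha=H(X|Y)$, $\beta=H(Y|X)$, $I=I(X;Y)$ and $C=\mathrm{cl}(\mathscr I^\infty_{XY})$. By symmetry, assume $\alpha\ge\beta$. We use the following facts from [1, Props. 2 and 4]. The set $\mathscr I_{XY}$ is compact and convex, and
$$
C=\{v-(t,t,t):v\in\mathscr I_{XY},\ t\ge0\}\cap\big([0,\infty)^2\times\mathbb R\big). \tag{4}
$$
Every $v=(v_X,v_Y,v_{XY})\in C$ satisfies
$$
v_X,v_Y\ge0,\qquad 0\le v_{XY}-v_Y\le\alpha,\qquad 0\le v_{XY}-v_X\le\beta. \tag{5}
$$

*1) Basic properties.* By the usual cardinality reduction, the $n$th term in (3) lies in $\frac1n\mathscr I_{X^n,Y^n}$. Hence $\mathscr I^{\mathrm{st}}_{XY}\subseteq C$.

The set $\mathscr I^{\mathrm{st}}_{XY}$ is convex, since an independent time-sharing variable may be included in every letter of $\mathbf U$. It contains $\mathscr I^\infty_{XY}$: apply a block auxiliary independently to consecutive blocks with a uniform independent phase, and include the phase in $\mathbf U$.

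*2) Corner points.* Define
$$
\begin{aligned}
a&=(\alpha,0,\alpha), & a'&=(\alpha-\beta,0,\alpha), & a''&=a+(I,I,I),\\
b&=(0,\beta,\beta), & b'&=(0,0,\beta), & b''&=b+(I,I,I).
\end{aligned}
$$
The choices $U=X$ and $U=Y$ give $a''$ and $b''$.

For jointly stationary finite-alphabet processes, Pinsker's formula [23] states that
$$
\lim_n\tfrac1nH(A^n|\mathbf U)=\bar H(\mathbf A,\mathbf U)-\bar H(\mathbf U).
$$
Applied to the processes of Corollary 1, it gives $v(\mathbf U)=b'$ and $v(\mathbf U,\mathbf V)=a'$.

*3) Approaching $a$ and $b$.* We show that $b$ is a limit of points of $\mathscr I^{\mathrm{st}}_{XY}$ along each of the segments $[b,b']$ and $[b,b'']$. Exchanging $X$ and $Y$ in the argument gives the same statement for $a$.

For the first segment, apply the strong functional representation lemma [24] to $(X^n,Y^n)$, as in [1, Prop. 2]. It gives points $(0,\beta-\epsilon_n,\beta)\in\mathscr I^\infty_{XY}$ with $0\le\epsilon_n=O(n^{-1}\log n)$.

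For the second segment, fix $\epsilon>0$. We construct blocklengths $n_j$, each dividing the next, and functions $D_j$ of $Y^{n_j}$. Write
$$
e_j=n_j^{-1}H(Y^{n_j}|X^{n_j},D_j).
$$
Start with $n_0=1$ and a constant $D_0$, so that $e_0=\beta$. Given level $j-1$, apply the Slepian–Wolf theorem [25] to independent blocks of length $n_{j-1}$, with side information $(X^{n_{j-1}},D_{j-1})$. Let $D_j$ consist of the new bin index and the values of $D_{j-1}$ in the sub-blocks. For large $n_j$, an index of rate at most $e_{j-1}+\epsilon2^{-j}$ per letter gives $e_j\le\epsilon2^{-j}$, by Fano's inequality. Summing the rates gives $H(D_j)\le n_j(\beta+2\epsilon)$.

Choose nested partitions of $\mathbb Z$ into blocks of lengths $n_j$, with uniform phases independent of the source. Let $U_i$ record, for every $j$, the offset of $i$ in its level-$j$ block and the value of $D_j$ for that block. Then $\mathbf U-\mathbf Y-\mathbf X$ is a Markov chain, so $v_{XY}=v_Y$. Since $e_j\to0$, we also have $v_{XY}-v_X=\beta$.

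Let $\mathbf U^{(j)}$ consist of the first $j$ levels. Because the limit in (3) is a supremum, $I(Y^n;\mathbf U^{(j)})\le n(\beta+2\epsilon)$ for every $n$. Letting $j\to\infty$ gives $v_Y\le\beta+2\epsilon$. Thus $v(\mathbf U)=b+(t,t,t)$ with $0\le t\le\min\{2\epsilon,I\}$.

*4) Generators of $C$.* The previous steps show that $a,a',b,b'\in C$. By (4), every point of $C$ lies on a segment joining a point of $\mathscr I_{XY}$ to a point of $C$ with $v_X=0$ or $v_Y=0$. By (5), the latter point lies in $\mathrm{conv}\{0,b,b'\}$ or in $\mathrm{conv}\{0,a,a',b'\}$. Therefore
$$
C=\mathrm{conv}(G),\qquad G=\mathscr I_{XY}\cup\{a,a',b,b'\}.
$$
Every point of $G$, except possibly $a$ and $b$, lies in $\mathscr I^{\mathrm{st}}_{XY}$.

*5) The remaining points.* The origin is attained by a constant auxiliary. Let $v\in C\setminus\mathscr E$ be nonzero, and let $F$ be the face of $C$ whose relative interior contains $v$. Then $F=\mathrm{conv}(F\cap G)$.

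Suppose that $b\in F$. We have
$$
v-b=\frac{v_X}{I}(b''-b)+\frac{v_{XY}-v_Y}{\beta}(b'-b)+\frac{\beta-v_{XY}+v_X}{\beta}(0-b).
$$
The coefficients are nonnegative by (5). At least one of the first two is positive, because $v\notin[0,b]$. For small $t>0$, the point $b+t(v-b)\in F$ is thus a convex combination of $b,b'',b',0$ with positive weight on $b''$ or $b'$. Since $F$ is a face, it contains $[b,b'']$ or $[b,b']$. By step 3, $b$ lies in the closure of $F\cap\mathscr I^{\mathrm{st}}_{XY}$. The same argument applies if $a\in F$.

It follows that the convex set $F\cap\mathscr I^{\mathrm{st}}_{XY}$ is dense in $F$. It therefore contains the relative interior of $F$, and in particular $v$.

*6) Converse for invertible matrices.* Suppose that $v(\mathbf U)=(0,t,t)$. The sequences $I(X^n;\mathbf U)$ and $I(X^n;\mathbf U|Y^n)$ are nonnegative, superadditive and $o(n)$. Hence both vanish for every $n$.

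The channel $p_{X|Y}^{\otimes n}$ therefore maps the conditional distribution of $Y^n$ given $\mathbf U$ to $p_X^n$, almost surely. If $[p(x,y)]$ is invertible, this channel is injective on distributions. Then $Y^n$ is independent of $\mathbf U$, so $t=0$. The other segment is excluded in the same way. ∎
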